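# A polynomial scalarization for all efficient solutions of closed convex semialgebraic multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex multiobjective problem whose pointed ordering cone and upper image are closed and semialgebraic. We prove that every efficient solution, proper or not, minimizes a polynomial scalarization function which is strongly increasing on the whole space and convex on the upper image.

Applied jointly to $k$ objectives and $m$ constraints, the construction gives a vector dual with strong and converse duality at all efficient solutions. Here the cones are closed and pointed and the joint upper image is closed, but no Slater condition is needed. For semialgebraic data it is enough to use polynomials of bounded degree with $O((k+m)^2)$ parameters.

For componentwise orders and convex polynomial data of degree at most $d$ ($d$ even) on a polytope, the exact worst-case degree is $1+d+\dots+d^{k+m-1}$, if convexity of the scalarization function is not required. Polynomials can fail for nonconvex problems and for exponential data. For some compact convex problem, no continuous family with a $\sigma$-compact parameter set gives exactly the efficient solutions.

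**Keywords.** Multiobjective duality; improperly efficient solutions; strongly increasing polynomials; facial reduction; Łojasiewicz inequality

**AMS subject classification (2020).** 90C29, 90C25, 49N15, 14P10

## 1 Introduction

A basic task in convex multiobjective optimization is to describe the efficient solutions by means of scalar problems. Weighted sums with positive weights do this for linear problems (cf. [12]). For nonlinear convex problems they give only the properly efficient solutions, while nonnegative weights also admit dominated points (cf. [1, 9]). Duality theories built on weighted sums inherit this gap, and their strong duality statements assume proper efficiency and a constraint qualification. Both hypotheses are still used for convex polynomial data, see for instance [14].

Boţ, Grad and Wanka [5] replaced the weighted sum by an arbitrary convex strongly increasing function and made this function a dual variable (see also [4, 6] and the earlier work [10]). Their special cases include norms and quadratic functions, which are increasing only on a suitable domain. This leads to the question whether a nonlinear scalarization can reach *all* efficient solutions while the scalarized problem stays convex.

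A function which is convex and strongly increasing around the efficient value reaches nothing beyond the weighted sums (Proposition 3). The answer changes when convexity is required only on the upper image. For closed convex semialgebraic problems, every efficient solution then minimizes a strongly increasing *polynomial* (Theorem 2). The pointed ordering cone need not be polyhedral or have interior points.

The same construction treats the constraints. It produces a dual whose efficient values are exactly those of the primal, provided that the joint upper image is closed (Theorems 4 and 5). With smooth functions in place of polynomials, this duality needs no semialgebraicity.

Other characterizations of all efficient solutions are known. They add constraints to the scalarized problem (cf. [19]), use nonsmooth functions which need not be strongly increasing (cf. [13]), or work lexicographically (cf. [15]). The closest result is due to Che, Kim, Kojima and Ryan [7]. For the componentwise order, they characterize the efficient points of a closed convex set by a finite sequence of weighted sum problems, and derive from it a piecewise linear scalarization. That function is in general neither smooth nor strongly increasing, and the sequential characterization fails for the second-order cone (Example 1).

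In scalar optimization, duality without constraint qualifications is obtained by facial reduction [3] and by extended duals [11, 17]. Nonlinear price functions are classical [21], as are nonsmooth exact penalties based on the Łojasiewicz inequality [23].

Our proof uses the chain of supporting hyperplanes which underlies lexicographic separation and facial reduction. As in [20], an error bound is attached to each step. The new ingredient is a recursion which turns this chain into one smooth real-valued function and preserves both monotonicity and convexity.

Section 2 contains the preliminaries and the separation theorem on which the main results rest. Section 3 gives the scalarization theorem, the duality statements and the optimality conditions. In Section 4 we find the exact degree for convex polynomial problems and show the limits of the approach. Section 5 concludes.

## 2 Preliminaries and a monotone separation theorem

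### 2.1 Preliminaries

All spaces are Euclidean. By an *ordering cone* we mean a closed convex cone $P$ with $P\cap(-P)=\{0\}$. Its dual cone $P^*$ has nonempty interior, and each $\mu\in\operatorname{int}(P^*)$ satisfies $\mu^Th\ge c\|h\|$ on $P$ for some $c>0$. The letters $c$ and $\Gamma$ denote positive constants which may change from line to line. For $f:X\to\mathbb R$ we write $f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\}$.

**Definition 1.** A function $s$ is *$P$-increasing* on $D$ if $s(w+h)\ge s(w)$ whenever $h\in P$ and $w,w+h\in D$. It is *$P$-strongly increasing* on $D$ if the inequality is strict for $h\ne0$. A map $G$ on a convex set $X$ is *$P$-convex* if $tG(x)+(1-t)G(x')-G(tx+(1-t)x')\in P$ for all $x,x'\in X$ and $t\in[0,1]$.

The word *definable* refers to a fixed o-minimal structure on the real field (see [8]). The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The semialgebraic sets form such a structure, and the reader may keep this case in mind. We use three known facts.

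- **(T1)** (Łojasiewicz inequality in families, [2, Theorem 3 of the arXiv version]) Let the structure be polynomially bounded. Let $f_t,e_t$ be definable families of continuous functions on a definable family of compact sets $V_t$, with $f_t^{-1}(0)\subseteq e_t^{-1}(0)$. Then $|e_t|^M\le\Gamma_t|f_t|$ on $V_t$, for constants $\Gamma_t$ and an integer $M\geq1$ independent of $t$.
- **(T2)** (uniform bounds on growth, [8, Section 4]) If $\chi:T\times\mathbb R\to\mathbb R$ is definable, there is a definable $\varphi:\mathbb R\to\mathbb R$ such that, for each $t\in T$, one has $|\chi(t,y)|<\varphi(y)$ for all sufficiently large $y$.
- **(T3)** ([16]) A structure which is not polynomially bounded defines the exponential function.

**Definition 2.** A *modulus* is an increasing homeomorphism $\omega$ of $[0,\infty)$. An odd function $\theta\in C^\infty(\mathbb R)$ with $\theta'(0)=0$ and $\theta''>0$ on $(0,\infty)$ is *$\omega$-flat* if for every $\Gamma>0$ there is $\Gamma'>0$ such that

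$$|\theta(t)|+|\theta'(t)|+|\theta''(t)|\le\Gamma'\tau^2\quad\text{whenever } |t|\le\Gamma,\ \tau\ge0,\ t^2\le\Gamma\omega(\tau).\tag{1}$$

Such a function satisfies $\theta'\ge0$ and $|\theta(t)|\le|t|\theta'(t)$. Hence, on each bounded interval,

$$\theta'(t)\,t^2\ge c\,\theta(t)^2.\tag{2}$$

**Proposition 1.** *Every modulus $\omega$ has an $\omega$-flat function. For $\omega(\tau)=\tau^{1/M}$ with an integer $M\ge1$, one can take $\theta(t)=t^{4M+3}$.*

**Proof.** The second assertion holds because $t^2\le\Gamma\tau^{1/M}$ gives $|t|^{4M}\le\Gamma^{2M}\tau^2$.

In general, choose an odd smooth function $\eta$ with $0<\eta(t)\le(\omega^{-1}(t^3))^2$ for $t>0$. A sum of bump functions with sufficiently small coefficients will do. Let $\theta''=\eta$ and $\theta(0)=\theta'(0)=0$, and take $t,\tau$ as in (1). If $|t|\le\min\{1,1/\Gamma\}$, then $|t|^3\le\omega(\tau)$, so each of the three terms in (1) is at most $\tau^2$. Otherwise $\tau$ is bounded away from zero, and (1) follows from boundedness. □

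**Proposition 2.** *Let $f_t:V_t\to[0,\infty)$, $t\in T$, be continuous functions on compact sets, each having a zero. If $T$ is finite or the family is definable, there are a modulus $\omega$ and constants $\Gamma_t$ with*

$$\operatorname{dist}(w,f_t^{-1}(0))\le\Gamma_t\,\omega(f_t(w))\quad\forall t\in T\ \forall w\in V_t.$$

*For a family definable in a polynomially bounded structure one can take $\omega(\tau)=\tau^{1/M}$.*

**Proof.** The last assertion is (T1). By compactness, the function

$$m_t(\tau)=\max\{\operatorname{dist}(w,f_t^{-1}(0)):w\in V_t,\ f_t(w)\le\tau\}$$

is bounded and nondecreasing, and it tends to $m_t(0)=0$ as $\tau\downarrow0$. Finitely many such functions are majorized by one modulus.

For a definable family apply (T2) to $\chi(t,y)=1/\sup\{\tau\in(0,1]:m_t(\tau)\le1/y\}$, $y>0$. Replace $\varphi(y)$ by $|\varphi(y)|+y$. By the monotonicity theorem [8], $\varphi$ is then continuous and strictly increasing for large $y$. Take a modulus with $\omega(1/\varphi(y))=1/y$ for large $y$. For each $t$ we have $m_t\le\omega$ near zero, and the boundedness of $m_t$ gives $\Gamma_t$. □

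### 2.2 A monotone separation theorem

Our scalarization functions have the following form.

**Definition 3.** Let $\lambda_1,\dots,\lambda_r\in\mathbb R^q$ be orthonormal, where $0\le r\le q$. Put $H_0=\mathbb R^q$ and $H_j=\{\lambda_1,\dots,\lambda_j\}^\perp$, and let $\pi_j$ be the orthogonal projection onto $H_j$. Take a subspace $Z\subseteq H_r$, numbers $a_j,b_j>0$ and a quadratic function $\psi(w)=\psi_0+\mu^Tw+\|w\|^2$. Define

$$\begin{aligned}s_r(w)&=\operatorname{dist}(\pi_rw,Z)^2\,\psi(\pi_rw),\\ s_{j-1}(w)&=a_j\lambda_j^Tw+b_j(\lambda_j^Tw)^2\,\psi(\pi_{j-1}w)+\theta(s_j(w)),\qquad j=r,\dots,1.\end{aligned}\tag{3}$$

The function $s_0$ is called *$\theta$-nested*.

For fixed $\theta$ these functions depend on $O(q^2)$ real parameters. For $\theta(t)=t^N$ they are polynomials of degree at most $4N^q$. Note that $s_j=s_j\circ\pi_j$.

Now let $P\subseteq\mathbb R^q$ be an ordering cone, and let $A\subseteq\mathbb R^q$ be a closed convex set with $0\in A$ and $A+P\subseteq A$. In particular $P\subseteq A$. Let $B$ be the closed ball of an arbitrary radius $R>0$ about the origin, let $B_1$ be the closed unit ball, and put

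$$Z=\operatorname{span}(P\cap(-A)).$$

Start with $H_0=\mathbb R^q$. As long as $0$ is not an interior point of $A\cap H_{j-1}$ in the space $H_{j-1}$, choose a unit vector $\lambda_j\in H_{j-1}$ with $\lambda_j^Tw\ge0$ on $A\cap H_{j-1}$, and put $H_j=H_{j-1}\cap\lambda_j^\perp$. This stops after $r\le q$ steps.

If $h\in P\cap(-A)$, then $\pm h\in A$, so $h$ lies in every $H_j$. If $h\in P\cap H_r$, then $-\varepsilon h\in A$ for small $\varepsilon>0$. Therefore

$$P\cap H_r\subseteq Z\subseteq H_r.\tag{4}$$

By Proposition 2 there is a modulus $\omega$ such that, for $V=A\cap B$ and for $V=P\cap B_1$,

$$\operatorname{dist}(w,V\cap H_j)\le\Gamma\omega(\lambda_j^Tw)\quad\forall w\in V\cap H_{j-1},\ j=1,\dots,r.\tag{5}$$

**Theorem 1.** (monotone separation) *Let $\omega$ satisfy (5) and let $\theta$ be $\omega$-flat. Then there are a $\theta$-nested function $s$ and a constant $c>0$ such that*

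(a) *$s=0$ on $Z$ and $s>0$ on $(A\cap B)\setminus Z$;*

(b) *$\nabla s(w)^Th\ge c\,s(w)^2\|h\|$ for all $w\in B$ and $h\in P$;*

(c) *$v^T\nabla^2s(w)v\ge c\,s(w)^2\|v\|^2$ for all $w\in A\cap B$ and $v\in\mathbb R^q$;*

(d) *if $w,w+h\in B$, $h\in P$ and $s(w+h)=s(w)$, then $h\in Z$.*

**Proof.** Choose $\mu$ with $\mu^Th\ge(2R+1)\|h\|$ on $P$. Then choose $\psi_0$ so large that $\psi\ge1+2\|\nabla\psi\|^2$ on $B$. We have

$$\nabla\psi(w)^Th\ge\|h\|\quad\forall w\in B\ \forall h\in P.\tag{6}$$

Let $\Pi$ be any orthogonal projection and $Q(w)=\|\Pi w\|^2\psi(w)$. For $w\in B$,

$$\begin{aligned}v^T\nabla^2Q(w)v&=2\psi\|\Pi v\|^2+4\big((\Pi w)^T\Pi v\big)(\nabla\psi^Tv)+2\|\Pi w\|^2\|v\|^2\\&\ge\|\Pi v\|^2+\|\Pi w\|^2\|v\|^2,\end{aligned}\tag{7}$$

since the mixed term is at least $-4\|\nabla\psi\|^2\|\Pi v\|^2-\|\Pi w\|^2\|v\|^2$.

We prove by downward induction on $j$ that, for suitable coefficients in (3), the function $s_j$ satisfies (a)–(d) when $w,h,v$ are restricted to $H_j$.

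*The case $j=r$.* Property (a) is clear, and (d) follows from (4). On $B\cap H_r$ we have $\operatorname{dist}(w,Z)^2\ge c\,s_r(w)^2$. The function $\operatorname{dist}(\cdot,Z)$ is constant in the directions $h\in P\cap H_r\subseteq Z$, so (6) gives (b). Finally, (7) with the projection onto $Z^\perp$ gives (c).

*The step from $j$ to $j-1$.* Write $p=s_j$ and $u=\lambda_j^Tw$. On $H_{j-1}$,

$$s_{j-1}=a_ju+b_ju^2\psi+\theta\circ p.$$

We choose first $b_j$ and then $a_j$.

*Convexity and positivity.* Let $w\in A\cap B\cap H_{j-1}$, so that $u\ge0$, and let $v\in H_{j-1}$. By (5), some point of $A\cap B\cap H_j$ lies within distance $\Gamma\omega(u)$ of $w$. Apply (a) and (c) for $p$ at that point. Since $p=p\circ\pi_j$, and $p$ and its derivatives are Lipschitz on $B$, we obtain

$$p(w)\ge-\Gamma_0\omega(u),\qquad v^T\nabla^2p(w)v\ge\big(c_0p(w)^2-\Gamma_0\omega(u)\big)\|\pi_jv\|^2.\tag{8}$$

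We use the formula $\nabla^2(\theta\circ p)=\theta'(p)\nabla^2p+\theta''(p)\nabla p\nabla p^T$ and distinguish two cases.

- Suppose $p(w)\ge0$ and $\Gamma_0\omega(u)\le c_0p(w)^2/2$. Then $\theta(p)\ge0$ and $\theta''(p)\ge0$. By (8) and (2), $v^T\nabla^2(\theta\circ p)v\ge c\,\theta(p)^2\|\pi_jv\|^2$.
- Otherwise $p(w)^2\le\Gamma\omega(u)$. For $p(w)<0$ this follows from the first inequality in (8) and the boundedness of $p$. By (1), the quantities $|\theta(p)|$, $\theta(p)^2$ and $\|\nabla^2(\theta\circ p)\|$ are all at most $\Gamma u^2$.

Thus there are $c_1,\Gamma_1>0$ such that in both cases

$$\theta(p)\ge-\Gamma_1u^2,\qquad v^T\nabla^2(\theta\circ p)v\ge c_1\theta(p)^2\|\pi_jv\|^2-\Gamma_1u^2\|v\|^2.$$

Put $b_j=\Gamma_1+1$. For any $a_j>0$ we get $s_{j-1}(w)\ge u^2$. If $u=0$, then $w\in H_j$ and $s_{j-1}(w)=\theta(p(w))$. As $s_{j-1}$ also vanishes on $Z$, this proves (a).

By (7), applied with $\Pi=\lambda_j\lambda_j^T$,

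$$\begin{aligned}v^T\nabla^2s_{j-1}(w)v&\ge(\lambda_j^Tv)^2+u^2\|v\|^2+c_1\theta(p)^2\|\pi_jv\|^2\\&\ge c\big(u^2+\theta(p)^2\big)\|v\|^2.\end{aligned}\tag{9}$$

The last step uses $\|v\|^2=(\lambda_j^Tv)^2+\|\pi_jv\|^2$ and the boundedness of $\theta(p)$.

*Monotonicity.* Now let $w\in B\cap H_{j-1}$ be arbitrary, and let $h\in P\cap H_{j-1}$ be a unit vector. Then $\tau=\lambda_j^Th\ge0$. By (5) there is $h'\in P\cap H_j$ with $\|h-h'\|\le\Gamma\omega(\tau)$. Property (b) for $p$, at the point $\pi_jw\in B\cap H_j$ and in the direction $h'$, gives

$$\nabla p(w)^Th\ge c_2p(w)^2-\Gamma_2\omega(\tau).$$

If $\Gamma_2\omega(\tau)\le c_2p(w)^2/2$, then (2) yields $\theta'(p)\nabla p^Th\ge c\,\theta(p)^2$. Otherwise (1) shows that $|\theta'(p)\nabla p^Th|$ and $\theta(p)^2$ are at most $\Gamma\tau^2\le\Gamma\tau$. In both cases

$$\theta'(p)\nabla p^Th\ge c_3\theta(p)^2-\Gamma_3\tau.$$

Put $a_j=\Gamma_3+2b_jR\max_B\psi$. By (6),

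$$\begin{aligned}\nabla s_{j-1}(w)^Th&=(a_j+2b_ju\psi)\tau+b_ju^2\nabla\psi^Th+\theta'(p)\nabla p^Th\\&\ge u^2+c_3\theta(p)^2.\end{aligned}\tag{10}$$

On $B$ we have $s_{j-1}^2\le\Gamma(u^2+\theta(p)^2)$. Hence (10) gives (b) and (9) gives (c).

Finally, let $w,h$ be as in (d), with $h\ne0$. By (10), both $u$ and $p$ vanish on the segment $[w,w+h]$. This segment therefore lies in $H_j$, and (d) for $p$ gives $h\in Z$. □

**Remark 1.** Let $A$ and $P$ run through definable families, with $R$ fixed. Consider all pairs consisting of a set $V\cap H$ and a linear function which is nonnegative on it, where $V$ is as in (5) and $H$ is any subspace. They form a definable family. By Propositions 1 and 2, one function $\theta$ then serves for all $A$ and $P$. In a polynomially bounded structure it can be taken to be an odd power.

## 3 Scalarization and duality for the multiobjective problem

Let $K\subseteq\mathbb R^k$, $K\neq\{0\}$, and $C\subseteq\mathbb R^m$ be ordering cones; $m=0$ is allowed. Let $X\subseteq\mathbb R^n$ be nonempty and convex, let $F:X\to\mathbb R^k$ be $K$-convex, and let $g:X\to\mathbb R^m$ be $C$-convex. We study

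$$(P_v)\qquad\operatorname*{v-min}_{x\in\mathcal A}F(x),\qquad\mathcal A=\{x\in X:g(x)\in-C\}.$$

Put $q=k+m$, $P=K\times C$ and $G=(F,g)$. The *upper image* and the *joint upper image* are the convex sets

$$U=F(\mathcal A)+K,\qquad E=G(X)+P.$$

They are related by $U=\{z:(z,0)\in E\}$. Both are closed when $X$ is compact and $G$ is continuous. Both are definable when $X$, $G$ and $P$ are.

**Definition 4.** A point $\bar x\in\mathcal A$ is *efficient* for $(P_v)$ if $x\in\mathcal A$ and $F(\bar x)-F(x)\in K$ imply $F(x)=F(\bar x)$.

We first record, by a standard subgradient argument, why convexity cannot be required on a neighbourhood of an improperly efficient value.

**Proposition 3.** *Let $s$ be convex and $K$-strongly increasing on a convex set $D\supseteq F(\mathcal A)$. If $\bar x$ minimizes $s\circ F$ on $\mathcal A$ and $F(\bar x)\in\operatorname{int}(D)$, then $\bar x$ minimizes $\lambda^TF$ on $\mathcal A$ for some $\lambda\in\operatorname{int}(K^*)$.*

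**Proof.** The point $y=F(\bar x)$ minimizes $s$ on the convex set $U\cap D$. By [18, Theorem 27.4] there is $\lambda\in\partial s(y)$ with $\lambda^T(z-y)\ge0$ on this set. For $h\in K\setminus\{0\}$ and small $\varepsilon>0$ we have $\varepsilon\lambda^Th\ge s(y)-s(y-\varepsilon h)>0$. □

**Theorem 2.** (polynomial scalarization) *Let $U$ be closed. Let $U$ and $K$ be semialgebraic or, more generally, definable in a polynomially bounded structure.*

(a) *A point $\bar x\in\mathcal A$ is efficient if and only if it minimizes $s\circ F$ on $\mathcal A$ for some polynomial $s$ which is $K$-strongly increasing on $\mathbb R^k$ and convex on $U$.*

(b) *Suppose $F(\mathcal A)$ lies in a bounded convex set $D$. If $s$ is only required to be $K$-strongly increasing on $D$ and convex on $U\cap D$, its degree can be bounded independently of $\bar x$.*

*In both cases $s\circ F$ is convex on $\mathcal A$.*

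**Proof.** Sufficiency and the convexity of $s\circ F$ follow from the definitions. Let $\bar x$ be efficient and put $A=U-F(\bar x)$. Then $A\cap(-K)=\{0\}$, so Theorem 1 applies to $A$ and $K$ with $Z=\{0\}$. Taking $R>\operatorname{diam}(D)$ and using Remark 1 proves (b).

For (a) we construct a polynomial which is $K$-strongly increasing on $\mathbb R^k$, convex on $A$, and minimal over $A$ at $0$. Its translate is the required function.

*Removing lines.* Let $L$ be the lineality space of $A$ and $\pi$ the projection onto $L^\perp$. Since $L\cap K=\{0\}$, the cone $\pi K$ is closed [18, Theorem 9.1]. The set $\pi A=A\cap L^\perp$ is closed and contains no line. If $-\pi h\in\pi A$ for some $h\in K$, then $-h\in A$, so $h=0$. In particular $\pi K$ is pointed. A polynomial for the pair $(\pi A,\pi K)$, composed with $\pi$, serves for $(A,K)$. We may therefore assume that $A$ contains no line.

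*The construction.* The recession cone of $A$ is now an ordering cone containing $K$. Choose a basis $\mu_1,\dots,\mu_k$ of $\mathbb R^k$ in the interior of its dual cone. Then $\mu_i\in\operatorname{int}(K^*)$, and the sublevel sets of $\mu_i^Tw$ on $A$ are bounded. After scaling, $\mu_i^Tw\ge-1/2$ on $A$.

Choose $R$ so large that $\max_i|\mu_i^Tw|\ge2$ on the sphere $\|w\|=R$, and $\min_i\mu_i^Tw\ge2$ on the intersection of this sphere with $A$. Since $A$ is convex and contains $0$, for $\rho=\|w\|/R\ge1$ we get

$$\max_i|\mu_i^Tw|\ge2\rho,\qquad\text{and}\qquad\min_i\mu_i^Tw\ge2\rho\ \text{ if } w\in A.\tag{11}$$

Let $p$ be the polynomial given by Theorem 1 and Remark 1 for this radius. By Theorem 1(a), (c) and (T1), there is an integer $\ell$ with $\nabla^2p(w)\succeq c\|w\|^\ell I$ on $A\cap B$. For a large odd integer $N$ put

$$s=p+T,\qquad T(w)=\sum_{i=1}^k(\mu_i^Tw)^N.$$

The constants below do not depend on $N$. Outside $B$ we have $\|\nabla p\|+\|\nabla^2p\|\le\Gamma\rho^{\deg p}$.

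*Monotonicity.* Let $h\in K$ be a unit vector. On $B\setminus\{0\}$ we have $\nabla p^Th\ge0$ and $\nabla T^Th>0$. Outside $B$, (11) gives $\nabla T^Th\ge c(2\rho)^{N-1}$, which exceeds $\|\nabla p\|$ when $N$ is large. Hence $\nabla s(w)^Th>0$ for all $w\ne0$, and $s$ is $K$-strongly increasing on $\mathbb R^k$.

*Convexity.* On $A\setminus B$, (11) gives $\nabla^2T\succeq c(2\rho)^{N-2}I$. On $A\cap B$, every negative value $\mu_i^Tw$ has absolute value at most $1/2$. So for $N\ge\ell+2$,

$$\nabla^2T(w)\succeq-\Gamma N^22^{-N}\|w\|^\ell I\quad\text{on } A\cap B.$$

For large $N$ it follows that $\nabla^2s\succeq0$ on all of $A$.

Finally, $\nabla s(0)=\nabla p(0)$, and $\nabla p(0)^Tw\ge0$ on $A$ because $0$ minimizes $p$ on $A\cap B$. By convexity, $0$ minimizes $s$ on $A$. □

In the terminology of [5], with $\mathcal A$ as ground set and $D=U$, every efficient solution is thus $\mathcal S$-properly efficient for a class $\mathcal S$ of polynomials. The next example shows that iterating weighted sums does not achieve this for general cones.

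**Example 1.** Take the second-order cone $K=\{z\in\mathbb R^3:z_1,z_3\ge0,\ z_2^2\le z_1z_3\}$, the set $\mathcal A=\{x\in\mathbb R^2:x_2^2\le x_1\le1\}$ and $F(x)=(0,x_1,x_2)$. The origin is efficient, while $(1,0)$ is not.

Suppose $\lambda\in K^*$ and the origin minimizes $\lambda^TF$. Testing with $x=(t^2,t)$ gives $\lambda_3=0$. Since $(1,t,t^2)\in K$ for all $t$, we also get $\lambda_2=0$. So $\lambda^TF$ is constant. No sequence of weighted sum problems with weights in $K^*$ can keep the origin and discard any other point. Theorem 2 applies nevertheless.

To obtain a dual problem we scalarize the objectives and the constraints together. Fix a closed ball $B\subseteq\mathbb R^q$ of any radius $R>0$ about the origin. Let $\mathcal S$ be the set of all $s\in C^\infty(\mathbb R^q)$ with $s(0)=0$ which are $P$-increasing on $B$ and satisfy

$$s(w+(h,0))>s(w)\quad\text{whenever } h\in K\setminus\{0\}\text{ and } w,\ w+(h,0)\in B.$$

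For $z\in\mathbb R^k$ and $s\in\mathcal S$ put $E_z=E-(z,0)$ and consider

$$(P_{z,s})\qquad\inf\big\{s(w):x\in X,\ w\in B,\ (F(x)-z,\,g(x))-w\in-P\big\}.$$

Its optimal value is $v(P_{z,s})=\inf_{E_z\cap B}s$, with $\inf\emptyset=+\infty$. The multiobjective dual is

$$(D_v)\qquad\operatorname*{v-max}_{(z,s)\in\mathcal B}z,$$

where

$$\mathcal B=\big\{(z,s)\in\mathbb R^k\times\mathcal S:\ s\text{ is convex on }E_z\cap B,\ v(P_{z,s})\ge0\big\}.$$

We write $(D_v^\theta)$ for the same problem with $s$ restricted to linear and $\theta$-nested functions. It has $O(q^2)$ real variables.

If $G(X)-(z,0)\subseteq B$, the variable $w$ can be eliminated. For $(z,s)\in\mathcal B$, the problem $(P_{z,s})$ then consists in minimizing the convex Lagrangian $x\mapsto s(F(x)-z,g(x))$ over $X$. For linear $s$ this is the usual Lagrangian.

**Definition 5.** A feasible pair $(\bar z,\bar s)$ is *efficient* for the dual if no feasible pair $(z,s)$ satisfies $z-\bar z\in K\setminus\{0\}$.

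**Theorem 3.** (weak duality) *If $x\in\mathcal A$ and $(z,s)\in\mathcal B$, then $z-F(x)\notin K\setminus\{0\}$.*

**Proof.** Suppose $h=z-F(x)\in K\setminus\{0\}$. For small $\varepsilon>0$ the point $w=(-\varepsilon h,0)$ lies in $E_z\cap B$. But $s(w)<s(0)=0$, a contradiction. □

**Theorem 4.** (strong duality) *Let $E$ be closed.*

(a) *For every efficient solution $\bar x$ to $(P_v)$, the dual $(D_v)$ has an efficient solution $(\bar z,\bar s)$ with $\bar z=F(\bar x)$.*

(b) *If $E$ and $P$ are definable, there is a single $\theta$ such that (a) holds for $(D_v^\theta)$.*

(c) *If moreover the structure is polynomially bounded, one can take $\theta(t)=t^N$. All the functions $\bar s$ are then polynomials of degree at most $4N^{k+m}$.*

**Proof.** Put $\bar z=F(\bar x)$ and $A=E_{\bar z}$. Then $0\in A$ and $A+P\subseteq A$. If $(h,e)\in P\cap(-A)$, then $(-h,0)\in A$, so $\bar z-h\in U$. Efficiency and the pointedness of $K$ give $h=0$. Hence $Z\subseteq\{0\}\times\mathbb R^m$.

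Let $\bar s$ be given by Theorem 1. By parts (a), (b) and (d) of that theorem, $\bar s\in\mathcal S$. By parts (a) and (c), it is nonnegative and convex on $A\cap B$. Thus $(\bar z,\bar s)\in\mathcal B$, and this pair is efficient by Theorem 3.

Assertions (b) and (c) follow from Remark 1, applied to the family $(E_z)_{z\in U}$. □

**Theorem 5.** (converse duality) *Let $E$ be closed, and let $(\bar z,\bar s)$ be efficient for $(D_v)$ or for some $(D_v^\theta)$. Then $\bar z=F(\bar x)$ for an efficient solution $\bar x$ to $(P_v)$.*

**Proof.** Suppose $\bar z\notin U$. Then $0\notin E_{\bar z}$, so there is $\xi$ with $\xi^Tw\ge1$ on $E_{\bar z}$. Since $E+P\subseteq E$, we have $\xi\in P^*$. Take $\mu\in\operatorname{int}(P^*)$, $h\in K\setminus\{0\}$ and $\varepsilon>0$, and put

$$z=\bar z+\varepsilon h,\qquad s(w)=(\xi+\varepsilon\mu)^Tw.$$

Then $s\in\mathcal S$, and on $E_z\cap B$ we have $s\ge1-\varepsilon\xi^T(h,0)-\varepsilon R\|\mu\|$. For small $\varepsilon$ the pair $(z,s)$ is feasible, which contradicts the efficiency of $(\bar z,\bar s)$.

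Hence $\bar z\in F(\bar x)+K$ for some $\bar x\in\mathcal A$. Theorem 3 shows first that $\bar z=F(\bar x)$, and then that $\bar x$ is efficient. □

The Fenchel–Lagrange optimality conditions of [5] take the following form.

**Theorem 6.** (optimality conditions) *Let $X$ be compact and $G$ continuous. Choose $R$ so large that $(F(x)-F(x'),g(x))\in B$ for all $x,x'\in X$. A point $\bar x\in\mathcal A$ is efficient if and only if there are $\bar s\in\mathcal S$, convex on $E_{F(\bar x)}\cap B$, and $(\bar\beta,\bar\alpha,\bar u)\in K^*\times C^*\times\mathbb R^n$ such that*

(i) $\bar s(0,g(\bar x))=0$,

(ii) $\nabla\bar s(0,g(\bar x))=(\bar\beta,\bar\alpha)$,

(iii) $(\bar\beta^TF)_X^*(\bar u)+\bar\beta^TF(\bar x)=\bar u^T\bar x$,

(iv) $(\bar\alpha^Tg)_X^*(-\bar u)+\bar\alpha^Tg(\bar x)=-\bar u^T\bar x$,

(v) $\bar\alpha^Tg(\bar x)=0$.

*For semialgebraic data, $\bar s$ can be taken to be a polynomial.*

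**Proof.** Put $A=E_{F(\bar x)}$ and $\bar w=(0,g(\bar x))\in A\cap B$.

Let $\bar x$ be efficient. Take $\bar s$ from the proof of Theorem 4 and define $(\bar\beta,\bar\alpha)$ by (ii). This vector lies in $P^*$ by Theorem 1(b). Since $-\bar w\in P\cap(-A)$ and $\bar s$ vanishes on $Z$, conditions (i) and (v) hold.

The point $\bar w$ minimizes $\bar s$ on $A\cap B$, so $\nabla\bar s(\bar w)^T(w-\bar w)\ge0$ on this set. Therefore $\bar x$ minimizes $\bar\beta^TF+\bar\alpha^Tg$ on $X$. Both summands are convex with domain $X$. By [18, Theorem 23.8] they have subgradients $\bar u$ and $-\bar u$ at $\bar x$, which gives (iii) and (iv).

Conversely, (iii) and (iv) imply that $\bar x$ minimizes $\bar\beta^TF+\bar\alpha^Tg$ on $X$. By (ii), $\nabla\bar s(\bar w)^T(w-\bar w)\ge0$ on $A$. Convexity and (i) give $\bar s\ge0$ on $A\cap B$. So $(F(\bar x),\bar s)\in\mathcal B$, and $\bar x$ is efficient by Theorem 3. □

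**Remark 2.** By convexity, $\bar x$ is efficient if and only if it is efficient after $X$ has been intersected with a closed ball about $\bar x$. In this localized form Theorem 6 applies to every closed convex $X$ and continuous $G$, with no assumption on $E$.

**Remark 3.** Closedness cannot be omitted from Theorems 2 and 4. Take $X=\{x\in\mathbb R^2:x_1>0\}\cup\{0\}$, $F(x)=x$, $K=\mathbb R^2_+$ and $m=0$. The origin is efficient, but it is not even a local minimizer of a continuous strongly increasing function.

**Remark 4.** A modulus equal to $1/\log(1/\tau)$ near zero majorizes every $\tau^{1/M}$ on bounded intervals, up to a constant factor. Hence one smooth function $\theta$, independent of the data, serves in Theorem 4(b) for all semialgebraic problems with closed $E$.

## 4 Special cases: the exact degree and the limits of the approach

### 4.1 Convex polynomial problems

Let $K=\mathbb R^k_+$ and $C=\mathbb R^m_+$, and let $X$ be a polytope. Let the components of $G$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, where $d\ge2$ is even. In this subsection the scalarization function is not required to be convex. The relevant degrees are the odd numbers

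$$N_j=1+d+\dots+d^{j-1}.$$

We need two auxiliary results. Error bounds for convex polynomials on polyhedra are known (see [25]). We include a proof because the value of the exponent matters here.

**Proposition 4.** *Let $Y$ be a polytope, and let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$ with $\min_Yf=0$. Then $Y'=\{x\in Y:f(x)=0\}$ is a polytope, and $f\ge c\operatorname{dist}(\cdot,Y')^d$ on $Y$.*

**Proof.** The polynomial $f$ vanishes on the convex set $Y'$, hence on $\operatorname{aff}(Y')$. So $Y'=Y\cap\operatorname{aff}(Y')$ is a polytope. By [18, Theorem 8.6], $f$ is constant on all lines parallel to $\operatorname{aff}(Y')$.

Assume $Y'\ne Y$ and fix $x_0\in Y'$. Let $W$ be the set of unit vectors which, at some $x'\in Y'$, are tangent to $Y$ and normal to $Y'$. Only finitely many tangent and normal cones occur, so $W$ is compact.

For such $v$ and $x'$, the function $\varphi_v(t)=f(x_0+tv)=f(x'+tv)$ is convex and vanishes at $0$. It is positive for small $t>0$, because then $x'+tv\in Y\setminus Y'$. Thus it is positive and increasing on $(0,\infty)$. With $\Delta=\operatorname{diam}(Y)$ we get $\min_{v\in W}\varphi_v(\Delta)>0$.

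By rescaling and the equivalence of norms on polynomials of degree at most $d$,

$$\varphi_v(\Delta)\le\Gamma(\Delta/t)^d\max_{[0,t]}|\varphi_v|=\Gamma(\Delta/t)^d\varphi_v(t),\qquad0<t\le\Delta.$$

Every $x\in Y\setminus Y'$ has the form $x'+tv$, where $x'$ is its projection onto $Y'$, $v\in W$ and $t=\operatorname{dist}(x,Y')$. The assertion follows. □

**Proposition 5.** *Let $\sigma(a,b)$ be a polynomial with $\sigma(0,0)=0$ which is $\mathbb R^2_+$-increasing near the origin. Let $\nu$ and $\nu'$ be the orders of vanishing at zero of $\sigma(\cdot,0)$ and $\sigma(0,\cdot)$. If $\nu'<\infty$ and $\sigma(t^d,-t)\ge0$ for small $t>0$, then $d\nu\le\nu'$.*

**Proof.** Otherwise choose an irrational $\gamma\in(0,d)$ with $\gamma\nu>\nu'$. Give $a$ the weight $\gamma$ and $b$ the weight $1$. Then $\sigma$ has a unique term of least weight $e$. This term is the limit of $t^{-e}\sigma(t^\gamma a,tb)$ as $t\downarrow0$, so it is increasing on $\mathbb R^2$.

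An increasing function which vanishes on both axes also vanishes for $a<0<b$. The term is therefore a pure power. Since $\gamma\nu>\nu'$, it equals $c\,b^{\nu'}$, where $c>0$ and $\nu'$ is odd. Hence $\sigma(t^d,-t)\le\sigma(t^\gamma,-t)<0$ for small $t>0$, a contradiction. □

**Theorem 7.** (exact degree) *Under the assumptions of this subsection, with $q=k+m$, the following hold.*

(a) *A point $\bar x\in\mathcal A$ is efficient if and only if there are $r\le q$ and $\lambda_1,\dots,\lambda_r\in\mathbb R^q_+$, with the first $k$ entries of $\lambda_r$ positive, such that $s(w)=\sum_{j=1}^r(\lambda_j^Tw)^{N_j}$ satisfies*

$$s(F(x)-F(\bar x),g(x))\ge0\quad\forall x\in X.\tag{12}$$

*This polynomial has degree at most $N_q$ and belongs to $\mathcal S$ for every radius $R$.*

(b) *For all $k$, $m$ and $d$ there is such a problem with an efficient solution $\bar x$ for which every polynomial $s\in\mathcal S$ satisfying (12) has degree at least $N_q$, whatever the radius $R$.*

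**Proof.** (a) Sufficiency and the last sentence are clear, since the exponents are odd. Let $\bar x$ be efficient and normalize $F(\bar x)=0$, so that $G(\bar x)\le0$.

We first construct nonnegative weights with growing supports, in the spirit of [7]. Put $X_0=X$ and $\lambda_0=0$. Suppose that $X_{j-1}$ is a polytope containing $\bar x$, that $\lambda_{j-1}\ge0$, and that $\lambda_{j-1}^TG=0$ on $X_{j-1}$. Let $I$ be the support of $\lambda_{j-1}$. If $I\supseteq\{1,\dots,k\}$, stop.

Otherwise, note that a positive combination of the convex functions $G_i$, $i\in I$, is constant on $X_{j-1}$. So each of them is affine on $X_{j-1}$, and hence on its affine hull. By efficiency, the system

$$x\in X_{j-1},\qquad G_i(x)\le0\ \ (i\in I),\qquad G_i(x)<0\ \ (i\notin I)$$

has no solution, while $\bar x$ solves its affine part. Apply [18, Theorem 21.2] on $\operatorname{aff}(X_{j-1})$. It gives $\lambda\ge0$, with support not contained in $I$, such that $\lambda^TG\ge0$ on $X_{j-1}$. Put

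$$\lambda_j=\lambda+\lambda_{j-1},\qquad X_j=\{x\in X_{j-1}:\lambda_j^TG(x)=0\}.$$

Then $\bar x\in X_j$, and $X_j$ is a polytope by Proposition 4. The supports grow strictly, so the construction ends with some $r\le q$.

Write $f_j=\lambda_j^TG$ and $\delta_j=\operatorname{dist}(\cdot,X_j)$. Project $x\in X$ onto $X_{j-1}$ and apply Proposition 4 at the projection. Since $f_j$ and $\delta_j^d$ are Lipschitz on $X$,

$$f_j\ge c\,\delta_j^d-\Gamma\delta_{j-1}\quad\text{on } X.$$

For odd $N$ and $a,b\ge0$ one has $(a-b)^N\ge2^{1-N}a^N-b^N$. Moreover $\delta_0=0$ on $X$, the functions $\delta_j$ are bounded there, and $N_j=dN_{j-1}+1$. Therefore

$$f_1\ge c\,\delta_1^{dN_1},\qquad f_j^{N_j}\ge c\,\delta_j^{dN_j}-\Gamma\delta_{j-1}^{dN_{j-1}}\quad(j\ge2).$$

Multiply $\lambda_2,\dots,\lambda_r$ successively by small positive numbers, so that each negative term is absorbed by the preceding positive one. Summation gives (12).

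(b) The case $q=1$ is trivial. For $q\ge2$ we use a chain of inequalities familiar from the theory of error bounds (cf. [20, 22]). Let $X=[-1,1]^{q-1}$, put $x_0=x_q=0$, and define

$$\Phi_j(x)=x_j^d-x_{j-1},\qquad j=1,\dots,q.$$

Take $g=(\Phi_1,\dots,\Phi_m)$ and $F=(\Phi_{m+1},\dots,\Phi_q)$, and number the arguments of $s$ like the components of $\Phi$. The inequalities $\Phi(x)\le0$ force $x=0$, so $\bar x=0$ is efficient.

Let the polynomial $s\in\mathcal S$ satisfy (12), and let $\nu_j$ be its order of vanishing at zero along the $j$-th axis. By monotonicity each finite $\nu_j$ is odd. Also $\nu_q<\infty$, since the last coordinate is an objective.

We have $\Phi(te_j)=t^de_j-te_{j+1}$ for $j<q$, where the $e_j$ are the coordinate vectors. Applying Proposition 5 for $j=q-1,\dots,1$ shows that all $\nu_j$ are finite and $\nu_{j+1}\ge d\nu_j$. As $d$ is even, parity gives $\nu_{j+1}\ge d\nu_j+1$. Since $\nu_1\ge1$, we conclude that $\deg s\ge\nu_q\ge N_q$. □

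For $k$ convex quadratic objectives on a polytope the exact degree is thus $2^k-1$, with no dependence on the number of variables. Part (b) also shows that degrees exponential in the dimension of the image space cannot be avoided in Theorems 2 and 4.

### 4.2 Problems without such a scalarization

Here $m=0$ and the order is componentwise. Part (c) below is related in spirit to Wierzbicki's impossibility theorem [24] on complete and robustly computable characterizations of efficiency. In our statement the family may be tailored to the single given problem.

**Theorem 8.** (a) *There is a nonconvex compact semialgebraic problem with an efficient solution that minimizes no strongly increasing polynomial.*

(b) *Every o-minimal structure which is not polynomially bounded defines a compact convex problem with an efficient solution that minimizes no strongly increasing real analytic function.*

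(c) *There is a compact convex set $X\subseteq\mathbb R^3$ with the following property for $F(x)=x$. For no $\sigma$-compact space $T$ and no continuous $S:T\times X\to\mathbb R$ does the efficient set equal $\bigcup_{\tau\in T}\operatorname{argmin}_XS(\tau,\cdot)$.*

**Proof.** (a) Let the image set consist of the points $(t^2,-t)$ and $(-t,t^2)$, $t\in[0,1]$. The origin is efficient. Suppose it minimizes a strongly increasing polynomial, normalized to vanish there. The orders $\nu_1,\nu_2$ along the axes are finite and positive. Proposition 5 gives both $\nu_2\ge2\nu_1$ and $\nu_1\ge2\nu_2$, which is impossible.

(b) Take $X=[0,1/2]$ and $F(x)=(e^{-1/x},-x)$, with $F(0)=0$. This problem is convex, it is definable by (T3), and $0$ is efficient. If $s$ is analytic and strongly increasing, then $s(0,-t)\le s(0)-ct^\nu$ for some $\nu$ and all small $t>0$. Hence, for small $t>0$,

$$s(F(t))\le s(0)-ct^\nu+\Gamma e^{-1/t}<s(0).$$

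(c) On $[1,2]$ let $\varphi(t)=-1/j$ if $t$ is rational with reduced denominator $j$, and $\varphi(t)=0$ otherwise. This function is lower semicontinuous, and it is discontinuous at every rational point. The set

$$X=\operatorname{conv}\{(t,1/t,y):1\le t\le2,\ \varphi(t)\le y\le0\}$$

is compact and convex.

For fixed $t$, the function $z_1/t+tz_2$ attains its minimum $2$ on $X$ exactly on the generating vertical segment over $(t,1/t)$. So every $z\in X$ with $(z_1,z_2)\le(t,1/t)$ lies on that segment. Consequently the efficient points in the closed set $\{z:z_1z_2=1\}$ are precisely $(t,1/t,\varphi(t))$, $t\in[1,2]$.

Any union of minimizer sets as in the statement is $\sigma$-compact, since compact subsets of $T$ give compact unions. If the efficient set were $\sigma$-compact, so would be the graph of $\varphi$. By Baire's theorem, some compact part of this graph would project onto a set containing a nondegenerate closed interval. On that interval $\varphi$ would have a compact graph and thus be continuous, a contradiction. □

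## 5 Conclusions

For closed convex semialgebraic problems with a pointed ordering cone, strongly increasing polynomials which are convex on the upper image reach every efficient solution. By Theorems 2 and 8(b), this holds throughout an o-minimal structure exactly when the structure is polynomially bounded.

When the joint upper image is closed, scalarizing objectives and constraints together gives a dual with the same efficient values as the primal. Neither proper efficiency nor a Slater condition is needed. For definable data this dual has $O((k+m)^2)$ real variables.

We have not determined the smallest degree when convexity of the scalarization function is required. We also leave open whether the degree in Theorem 2(a), where monotonicity holds on the whole space, can be bounded independently of the efficient solution.

## References

[1] K. J. Arrow, E. W. Barankin, D. Blackwell, *Admissible points of convex sets*, in: Contributions to the Theory of Games II, Princeton University Press, 87–91, 1953.

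[2] S. Basu, A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, Forum of Mathematics, Sigma **12**, 2024; arXiv:2211.10034.

[3] J. M. Borwein, H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications **83**, 495–530, 1981.

[4] R. I. Boţ, S.-M. Grad, *Duality for vector optimization problems via a general scalarization*, Optimization **60**, 1269–1290, 2011.

[5] R. I. Boţ, S.-M. Grad, G. Wanka, *A general approach for studying duality in multiobjective optimization*, Mathematical Methods of Operations Research **65**, 417–444, 2007.

[6] R. I. Boţ, S.-M. Grad, G. Wanka, *Duality in vector optimization*, Springer, Berlin, 2009.

[7] Y.-K. Che, J. Kim, F. Kojima, C. T. Ryan, *"Near" weighted utilitarian characterizations of Pareto optima*, Econometrica **92**, 141–165, 2024; see also the 2020 version of arXiv:2008.10819.

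[8] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Mathematical Journal **84**, 497–540, 1996.

[9] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, Journal of Mathematical Analysis and Applications **22**, 618–630, 1968.

[10] C. Gerstewitz, E. Iwanow, *Dualität für nichtkonvexe Vektoroptimierungsprobleme*, Wissenschaftliche Zeitschrift der Technischen Hochschule Ilmenau **31**, 61–81, 1985.

[11] H. Hu, *An exact dual for second-order cone programming using only Lorentz-cone constraints*, arXiv:2609.06757, 2026.

[12] H. Isermann, *Proper efficiency and the linear vector maximum problem*, Operations Research **22**, 189–191, 1974.

[13] J. Jahn, *Scalarization in vector optimization*, Mathematical Programming **29**, 203–218, 1984.

[14] Y. Jiang, Z. Hong, C. Yang, *Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization*, arXiv:2610.39383, 2026.

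[15] J.-E. Martínez-Legaz, *Lexicographical order and duality in multiobjective programming*, European Journal of Operational Research **33**, 342–348, 1988.

[16] C. Miller, *Exponentiation is hard to avoid*, Proceedings of the American Mathematical Society **122**, 257–259, 1994.

[17] M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Mathematical Programming **77**, 129–162, 1997.

[18] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.

[19] R. M. Soland, *Multicriteria optimization: a general characterization of efficient solutions*, Decision Sciences **10**, 26–38, 1979.

[20] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization **10**, 1228–1248, 2000.

[21] J. Tind, L. A. Wolsey, *An elementary survey of general duality theory in mathematical programming*, Mathematical Programming **21**, 241–261, 1981.

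[22] T. Wang, J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization **31**, 1–12, 1994.

[23] J. Warga, *A necessary and sufficient condition for a constrained minimum*, SIAM Journal on Optimization **2**, 665–667, 1992.

[24] A. P. Wierzbicki, *On the completeness and constructiveness of parametric characterizations to vector optimization problems*, OR Spektrum **8**, 73–87, 1986.

[25] W. H. Yang, *Error bounds for convex polynomials*, SIAM Journal on Optimization **19**, 1633–1647, 2009.
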